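\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{appendix}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Poff}{\Phi_{\mathrm{off}}}

\begin{document}

\begin{frontmatter}

\title{Economic Horizons Can Trap the Central Path in Relax-and-Round Unit Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grid operators need unit commitment (\textbf{UC}) methods that scale to tens of thousands of generators. Relax-and-round UC (\textbf{RRUC}) reaches this scale by passing a nonconvex relaxation, which includes the cost of $s$ future demand levels, to an interior point solver. Its accuracy guarantee assumes that the future costs have zero weight and that the solver finds a global optimum. We determine when the logarithmic barrier delivers such an optimum, for the single-bus model with convex costs. Every limit of barrier stationary points is optimal against all solutions that dispatch its switched-off units inside an explicit convex set. When future costs have positive weight, no larger set has this property. The set contains every dispatch if $s=0$. For every $s\ge1$ we construct arbitrarily large fleets, with no integrality gap, whose central path is smooth and ends with all discretionary units wrongly off. If the minimum generation constraint is slack at the limit, the loss is at most
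$\frac{s+1-\sqrt{2s+1}}{s+1+\sqrt{2s+1}}$
times the summed maximum cost of the omitted units. This constant is sharp, and is about $20.4\%$ for the choice $s=3$ made in RRUC. Raising the barrier weight on the lower bound of each commitment variable from $1$ to $s+1$ makes every limit globally optimal. No smaller weight does so on all instances.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Data centers are adding many small generators to the grid and making load more volatile. Operators must therefore solve larger UC problems more often. Regev, Brody, Foltz, Tsybina and Pele\v{s}~\cite{horizons}, building on~\cite{oneperiod}, address this with RRUC. It relaxes each on/off decision to a variable $y_i\in[0,1]$, solves the relaxation with an interior point method, and rounds. To plan ahead, it adds the cost of serving $s$ representative future demands, with weight $\gamma$. The main experiments in~\cite{horizons} use $s=3$ and $\gamma=1$.

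Theorem~1 and Corollary~1 of~\cite{horizons} state that the relative error of RRUC vanishes as the fleet grows. Like earlier bounds for separable problems~\cite{bertsekas,udell}, they control the loss from rounding. Their hypotheses include that $\gamma=0$ and that the relaxation is solved to global optimality. The second hypothesis needs justification, because the relaxation multiplies each output $P_i$ and its cost by $y_i$ and is not convex. A later extension to transmission constraints~\cite{transmission} keeps these products and leaves an accuracy bound open.

There is reason to hope that the nonconvexity is harmless. In the variables $(y_i,y_iP_i)$ the relaxation is the convex perspective relaxation of Frangioni and Gentile~\cite{frangioni}. Further, Lasserre~\cite{lasserre} showed that the logarithmic barrier still solves a convex problem whose feasible set has a nonconvex but nondegenerate description. Here, however, the change of variables degenerates at $y_i=0$. Degenerate parametrizations are known to create spurious local minima~\cite{levin,bunel}. This alone does not tell us whether a barrier method reaches them, and we will see that for $s=0$ its stationary points never do. Interior point methods are also known to fail on particular nonconvex problems, by approaching infeasible points~\cite{wachter} or points that are not local minima~\cite{tseng}. We know of no earlier description of which spurious commitments a barrier can reach, or of what they cost.

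This paper contributes the following, for the model of~\cite{horizons} with convex costs:
\begin{itemize}
\item Identifying the exact set of dispatches at which the barrier tests a unit before leaving it off (\cref{thm:visible,thm:trap}).
\item Proving that limits of barrier stationary points are globally optimal if $s=0$, or if $\gamma=0$ and the reserve requirement exceeds the sampled demands (\cref{cor:safe}).
\item Showing that the vanishing error does not extend to the central path for any $s\ge1$ and $\gamma>0$, and finding the sharp loss constant when the minimum generation constraint is slack (\cref{cor:loss,cor:sharp}).
\item Showing that barrier weight $s+1$ on the bounds $y_i\ge0$ is sufficient and, for $\gamma>0$, necessary. At $\gamma=1$ it remains necessary for approximate path following with steps of bounded ratio, under any self-concordant barrier for the outputs (\cref{thm:robust}).
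\end{itemize}
The sufficiency of a large weight is close to known facts. A large multiple of $-\log y$ restores convexity in the conic hull barriers of Nesterov and Nemirovskii~\cite{nn} and in G\"uler's barrier for the cone over a cube~\cite{guler}. Repeated constraints were used to steer a central path in~\cite{deza}. Our main results concern weights below this range.

The analysis has these limits:
\begin{itemize}
\item The lower bounds are worst case. They do not contradict the theorem of~\cite{horizons}, whose hypotheses exclude them, and its experiments on PJM data show no such loss.
\item We analyze barrier stationary points and methods that stay near them. We ran no software, and a production solver may leave the path through its heuristics.
\item We treat one commitment decision and do not model AC power flow.
\end{itemize}

\cref{sec:main} gives the model, the test systems and the results. \cref{sec:summary} discusses consequences. Appendix~\ref{sec:A} proves the upper bounds and Appendix~\ref{sec:B} proves the lower bounds.

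\section{Barrier Limits of Horizon-Aware Unit Commitment}
\label{sec:main}

\subsection{Mathematical Formulation}

The fleet $\G$ consists of must-run units and a set $\G_d$ of $n$ discretionary units. Level $j=0$ is the current period and levels $j=1,\dots,s$ are the sampled future demands. We write $m\doteq s+1$.

Unit $i$ has output limits $0\le P_{\min,i}\le P_{\max,i}$, cost $q_i(P)=a_iP^2+b_iP+c_i$ with $a_i\ge0$, commitment change penalty $K_i$, and previous status $u_i^-\in\{0,1\}$. Must-run units have $y_i=u_i^-=1$. The output $P_{ij}$ lies in $[P_{\min,i},P_{\max,i}]$ for $j\ge1$, and in the subinterval allowed by ramping for $j=0$. We describe $P_{ij}$ by its relative position $x_{ij}\in[0,1]$ in its interval, so $P_{ij}$ is affine in $x_{ij}$. For $\gamma\ge0$, the relaxation in~\cite{horizons} is
\begin{subequations}\label{eq:relax}
\begin{align}
\min\ \Phi(y,x)&\doteq\sum_{i\in\G}y_i\Big(u_i^-q_i(P_{i0})+\gamma\sum_{j=1}^sq_i(P_{ij})\Big)\nonumber\\
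&\quad+\sum_{i\in\G_d}K_i\big(u_i^-(1-y_i)+(1-u_i^-)y_i\big)\\
\text{s.t. }\ g_0&\doteq\sum_{i\in\G}u_i^-\big(y_iP_{i0}+(1-y_i)P_{\min,i}\big)-D_0\ge0,\\
g_j&\doteq\sum_{i\in\G}y_iP_{ij}-D_j\ge0,\qquad j=1,\dots,s,\\
g_\uparrow&\doteq\sum_{i\in\G}y_iP_{\max,i}-R_\uparrow\ge0,\\
g_\downarrow&\doteq R_\downarrow-\sum_{i\in\G}y_iP_{\min,i}\ge0,
\end{align}
\end{subequations}
over $x_i\in[0,1]^m$ for $i\in\G$ and $y_i\in[0,1]$ for $i\in\G_d$. The last two constraints are the reserve and minimum generation constraints. We write $\OPT$ for the optimal value with binary $y$.

The objective is a constant plus $\sum_iy_if_i(x_i)$, with each $f_i$ convex. We let $C_i\doteq\max_{z\in[0,1]^m}f_i(z)$ be the largest possible coefficient of $y_i$. Each constraint function is affine in the variables $y_i$ and $y_ix_{ij}$.

RRUC solves \cref{eq:relax}, fixes $x$, and solves the remaining linear program (\textbf{LP}) in $y$. It then ranks the units by $y_i$ and commits an initial segment of those with $y_i>0$.

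An interior point method approaches \cref{eq:relax} through stationary points of a barrier function as $\mu\downarrow0$~\cite{forsgren}. With $\phi(x)\doteq-\log x-\log(1-x)$, this function is
\begin{equation}\label{eq:barrier}
\mathcal B_\mu\doteq\Phi-\mu\sum_k\log g_k+\mu\sum_{i,j}\phi(x_{ij})
-\mu\sum_{i\in\G_d}\big(w\log y_i+\log(1-y_i)\big),
\end{equation}
where $k\in\{0,\dots,s,\uparrow,\downarrow\}$. Using $x_{ij}$ in place of $P_{ij}$ changes it only by a constant. The standard barrier has $w=1$. We allow any $w>0$. An integer $w$ corresponds to listing the bound $y_i\ge0$ a total of $w$ times.

A \emph{center} at $\mu$ is a strictly feasible stationary point of $\mathcal B_\mu$. A \emph{barrier limit} is a limit of centers along a sequence $\mu\to0$. An instance \emph{has a central path} if its center is unique for all large $\mu$ and continues to a smooth curve of centers over $0<\mu<\infty$.

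To cover inexact methods, we also let each logarithm in \cref{eq:barrier} carry its own weight. For $B\ge1$, a strictly feasible point is \emph{$(w,B)$-central} at $\mu$ if it is stationary for some choice of weights that lie in $(0,w]$ for the bounds $y_i\ge0$, in $[1,B]$ for the output bounds, and in $(0,B]$ for the other constraints. Every center is $(w,1)$-central.

\subsection{Test System Details}
\label{sec:system}

Our examples place identical discretionary units in a market whose prices are set by must-run units. Let $\gamma>0$, and put $\gamma_0=1$ and $\gamma_j=\gamma$ for $j\ge1$. Fix $0\le p<1$, coefficients $b,c,K\ge0$, and prices $\ell_0,\dots,\ell_s>0$. For integers $M\ge2$ and $N\ge4$, the \emph{test system} has
\begin{itemize}
\item $n=M^2N$ discretionary units with range $[p,1]$, cost $bP+c$ and penalty $K$;
\item for each $k=0,\dots,s$, a group of $N$ must-run units with range $[0,4M^2]$ and cost $\ell_kP$, so that each group has capacity $4n$;
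\item demands $D_j=(1+1/M)n+4n\,|\{k:\ell_k<\ell_j\}|$.
\end{itemize}
All units were on in the previous period, and ramping does not restrict them. We set $R_\uparrow=\max_jD_j+4M^2$ and $R_\downarrow=\min_jD_j$. These are the contingencies of~\cite{horizons} with no forecast error. We scale the system by increasing $N$ with $M$ fixed, which keeps all unit data fixed.

The contingencies never bind. For every $y$,
\begin{equation}\label{eq:slack}
g_\uparrow\ge2n-4M^2\ge n,\qquad g_\downarrow\ge n/M.
\end{equation}
The discretionary units supply between $0$ and $n$ at each level, so the marginal must-run unit at level $j$ always has price $\ell_j$. Let $\Poff$ be the least cost with all discretionary units off. For any commitment and dispatch of these units, the least cost over the must-run dispatch is then
\begin{equation}\label{eq:decouple}
\Poff+\sum_{i\in\G_d}y_i\,\psi(x_i),
\end{equation}
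where the \emph{net cost} of a unit with dispatch $z\in[0,1]^m$ is
\[
\psi(z)\doteq\ell_0p-K+\sum_{j=0}^s\gamma_j\Big(c+(b-\ell_j)\big(p+(1-p)z_j\big)\Big).
\]
We always choose the parameters so that $\Delta\doteq-\min\psi>0$. Committing every unit is then optimal for both the relaxed and the binary problem, and $\OPT=\Poff-n\Delta$.

\subsection{Results}
\label{sec:results}

As the barrier switches a unit off, $y_i$ is typically of order $\mu$. The unit's cost and revenue are multiplied by $y_i$, so they never dominate the barrier on its outputs. The outputs stay away from their bounds, and the unit is judged at a dispatch that may be far from its best. To measure this effect we define
\[
h(z)\doteq\big(\sqrt z-\sqrt{1-z}\big)^2,\qquad
H(z)\doteq\sum_{j=0}^sh(z_j),
\]
\[
V_w\doteq\{z\in[0,1]^m:H(z)\le w\}.
\]
We call $V_w$ the \emph{visible set}. It is compact and convex, because $h(z)=1-2\sqrt{z(1-z)}$ is convex. It is the whole cube exactly when $w\ge s+1$.

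\begin{theorem}\label{thm:visible}
Let $(\bar y,\bar x)$ be a barrier limit of any instance of \cref{eq:relax}. Let $(y^*,x^*)$ be feasible, with $x_i^*\in V_w$ for every $i$ such that $\bar y_i=0<y_i^*$. Then $\Phi(\bar y,\bar x)\le\Phi(y^*,x^*)$.
\end{theorem}

\begin{corollary}\label{cor:safe}
Every barrier limit is a global optimum of \cref{eq:relax} if either
\begin{enumerate}
\item[(a)] $w\ge s+1$, or
\item[(b)] $\gamma=0$, $w\ge1$, and $R_\uparrow>D_j$ for $j=1,\dots,s$.
\end{enumerate}
\end{corollary}

Part (a) covers the standard barrier when there is no horizon. Part (b) justifies, for barrier limits, the global optimality hypothesis in the setting of~\cite[Theorem~1]{horizons}, as long as the reserve requirement exceeds the sampled demands.

For $w\le m$ we define
\[
\zeta\doteq\frac{\sqrt{w(2m-w)}}{m},\qquad
\theta\doteq\frac{1+\zeta}2,\qquad
\chi\doteq\frac{1-\theta}{\theta}=\frac{1-\zeta}{1+\zeta}.
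\]
Since $h(\theta)=w/m$, the largest centered cube in $V_w$ is $[1-\theta,\theta]^m$. So a constant dispatch is visible only in the middle fraction $\zeta$ of the unit's range. \cref{tab:constants} lists some values.

\begin{corollary}\label{cor:loss}
Let $w<s+1$, and let $(\bar y,\bar x)$ be a barrier limit at which $g_\downarrow>0$. Then for every feasible $(y^*,x^*)$,
\[
\Phi(\bar y,\bar x)\le\Phi(y^*,x^*)+\chi\sum_{i:\,\bar y_i=0}y_i^*C_i .
\]
\end{corollary}

\begin{table}[htbp]
\centering
\begin{tabular}{lcccccc}
\toprule
Future levels $s$ & 0 & 1 & 2 & 3 & 5 & 576\\
\midrule
Visible fraction $\zeta$ & 1 & 0.866 & 0.745 & 0.661 & 0.553 & 0.059\\
Loss constant $\chi$ & 0 & 0.072 & 0.146 & 0.204 & 0.288 & 0.889\\
\bottomrule
\end{tabular}
\caption{\label{tab:constants}Constants for the standard barrier $w=1$. The last column uses every 5-minute demand in a 48-hour horizon.}
\end{table}

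The next theorem is the matching lower bound. The bad limit in part (b) is the end of the only curve of centers that starts at large $\mu$, and the Hessian is positive definite all along that curve.

\begin{theorem}\label{thm:trap}
Fix $\gamma,w>0$ and test system parameters $p,b,c,K,\ell$ with $\Delta>0$.
\begin{enumerate}
\item[(a)] If $\psi<0$ somewhere on $V_w$, then every barrier limit is optimal.
\item[(b)] If $\psi>0$ on $V_w$, there are constants $\tau_1$ and $M_0$ such that for all $M\ge M_0$ and $N\ge4$ the test system has a central path. The path consists of local minimizers of $\mathcal B_\mu$ with positive definite Hessian, and satisfies
\[
y_i(\mu)<\tau_1\mu\qquad\text{for all }i\in\G_d\text{ and }\mu>0.
\]
Each of its limit points as $\mu\to0$ costs $\OPT+n\Delta$. From such a point, the LP and rounding steps of RRUC commit no discretionary unit.
\end{enumerate}
\end{theorem}

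\begin{corollary}\label{cor:sharp}
Let $0<w<s+1$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, \cref{thm:visible} becomes false if any further point of the cube is added to $V_w$. In particular, the weight in \cref{cor:safe}(a) cannot be lowered.
\item[(b)] For $\gamma=1$ and every $\chi'<\chi$, there are arbitrarily large systems, with fixed unit data and $\OPT\propto n$, whose central path loses more than $\chi'\sum_{i\in\G_d}C_i$ and more than $\chi'\OPT$. So the constant in \cref{cor:loss} is sharp.
\item[(c)] For $\gamma=1$, the ratio of the loss to $\OPT$ on arbitrarily large systems can exceed any given constant.
\end{enumerate}
\end{corollary}

The examples for parts (b) and (c) use extreme costs, but the effect also occurs with moderate ones. Take $s=3$ and $\gamma=w=1$. Let the units have range $[0.4,1]$, cost $0.8P+0.2$ and penalty $K=0.408$, and let all prices be $1.02$. Then $\min_{V_w}\psi=0.8-0.88(0.4+0.6\theta)>0.009$, $\Delta=0.08$ and $\OPT=(4+4.08/M)n$. For large $M$ the central path loses almost $2\%$, however large the fleet is.

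Practical methods follow the path only approximately. Our last result shows that this does not remove the loss, provided the iterates stay roughly central and the steps have bounded ratio.

\begin{theorem}\label{thm:robust}
Let $\gamma=1$, $0<w<s+1$ and $B\ge1$. There is $\varepsilon_0=\varepsilon_0(s,w,B)>0$ such that, for every $\Lambda\ge1$, some arbitrarily large test systems with fixed unit data have the following property. Let $(y^k,x^k)$ be $(w,B)$-central at $\mu_k$ for $k=0,1,\dots$, where $\mu_0\ge1$, $\mu_k\to0$, and
\[
y_i^{k+1}/\mu_{k+1}\le\Lambda\,y_i^k/\mu_k\qquad\text{for all }i\in\G_d\text{ and all }k.
\]
Then $y_i^k\to0$ for all $i\in\G_d$, and every limit point costs at least $(1+\varepsilon_0/\Lambda)\OPT$.
\end{theorem}

For example, $\Lambda=10$ allows each step to double $y_i$ and divide $\mu$ by five. Rescaling the costs replaces $\mu_0\ge1$ by any other fixed positive lower bound. Two classes of points meet the centrality hypothesis. The first is strictly feasible primal-dual points that make the Lagrangian stationary and whose complementarity products lie in $[\mu,\varrho\mu]$ with $\varrho<s+1$. Here $w=B=\varrho$. The second is stationary points obtained when $\sum_j\phi(x_{ij})$ is replaced by any $\nu$-self-concordant barrier for the cube. Here $B=2\nu+2$, by \cref{lem:sc}.

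\section{Conclusions and Further Work}
\label{sec:summary}

The vanishing error of RRUC cannot be extended to the central path of its relaxation once future demands enter the objective. Each demand level adds up to $1$ to $H$, while the standard barrier only guarantees a test of dispatches with $H\le1$. The one-period model lies exactly at this threshold. Each further demand level refines the forecast but increases the worst-case loss constant.

The remedy is small. One can give the bound $y_i\ge0$ weight $s+1$, for instance by adding $s$ redundant copies that the solver is not allowed to remove. One can also solve the perspective relaxation~\cite{frangioni} directly. Neither change addresses the separate loss from rounding.

The proofs of \cref{thm:visible} and \cref{cor:safe}(a) allow any further inequalities that are affine in $y_i$ and $y_iP_{ij}$, such as DC line limits. We leave open the corresponding question for AC power flow, and how often real fleets contain units that are profitable only outside the visible set.

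\begin{appendices}

\section{Optimality on the visible set}
\label{sec:A}

At a center, put $\lambda_k\doteq\mu/g_k$. With these multipliers held fixed, the Lagrangian has the form
\[
\Phi-\sum_k\lambda_kg_k=\text{constant}+\sum_{i\in\G}y_i\,r_i(x_i).
\]
Each $r_i$ is $f_i$ minus an affine function, so it is convex. Stationarity of \cref{eq:barrier} reads
\begin{align}
y_i\,\partial_jr_i(x_i)&=-\mu\,\phi'(x_{ij}) &&(i\in\G),\label{eq:Sx}\\
r_i(x_i)&=\frac{\mu w}{y_i}-\frac{\mu}{1-y_i} &&(i\in\G_d).\label{eq:Sy}
\end{align}
The function $h$ enters through the following computation.

\begin{lemma}\label{lem:tangent}
Let $x\in(0,1)$, $t=\phi'(x)$ and $\rho=x/(1-x)$. Then $t(z-x)\le h(z)$ for all $z\in[0,1]$, with equality at $\hat z=\rho^2/(1+\rho^2)$. Moreover,
\[
h(\hat z)=\frac{\phi'(x)^2}{\phi''(x)}=\kappa(t)\doteq1-\frac2{\sqrt{t^2+4}} .
\]
\end{lemma}
\begin{proof}
We have $t=\rho-1/\rho$ and $tx=\rho-1$. By the AM--GM inequality,
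\[
t(z-x)=1-(1-z)\rho-z/\rho\le1-2\sqrt{z(1-z)},
\]
with equality when $(1-z)\rho=z/\rho$, that is, at $\hat z$. Further, $\phi''(x)=(1+\rho)^2(1+\rho^2)/\rho^2$ and $\sqrt{t^2+4}=\rho+1/\rho$. So all three expressions in the lemma equal $(\rho-1)^2/(1+\rho^2)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:visible}]
Let centers $(y,x)$ tend to $(\bar y,\bar x)$ as $\mu\to0$. For now let $(y^*,x^*)$ be any feasible point. The Lagrangian equals $\Phi(y,x)-(m+2)\mu$ at the center and is at most $\Phi(y^*,x^*)$ at $(y^*,x^*)$. Therefore
\[
\Phi(y,x)-\Phi(y^*,x^*)\le(m+2)\mu+\sum_{i\in\G}T_i,\qquad
T_i\doteq y_ir_i(x_i)-y_i^*r_i(x_i^*).
\]
Convexity, \cref{eq:Sx} and \cref{lem:tangent} give, for all $z\in[0,1]^m$,
\begin{equation}\label{eq:key}
r_i(z)\ge r_i(x_i)-\frac\mu{y_i}\sum_j\phi'(x_{ij})(z_j-x_{ij})\ge r_i(x_i)-\frac{\mu}{y_i}H(z).
\end{equation}

For a must-run unit, \cref{eq:key} gives $T_i\le m\mu$. For a discretionary unit, \cref{eq:Sy} gives
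\[
(y_i-y_i^*)\,r_i(x_i)=\mu w\Big(1-\frac{y_i^*}{y_i}\Big)+\mu\,\frac{y_i^*-y_i}{1-y_i}\le(w+1)\mu .
\]
With \cref{eq:key} this yields $T_i\le(w+1+m/y_i)\mu$, which tends to $0$ if $\bar y_i>0$. If $\bar y_i=0$ we use only $y_ir_i(x_i)\le w\mu$. Altogether,
\begin{equation}\label{eq:master}
\Phi(\bar y,\bar x)-\Phi(y^*,x^*)\le o(1)-\sum_{i:\,\bar y_i=0}y_i^*\,r_i(x_i^*).
\end{equation}
Finally, if $\bar y_i=0$ and $z\in V_w$, then \cref{eq:Sy,eq:key} give
\begin{equation}\label{eq:seen}
r_i(z)\ge\frac{\mu\,(w-H(z))}{y_i}-\frac\mu{1-y_i}\ge-\frac{\mu}{1-y_i}\longrightarrow0 .
\end{equation}
Substituting \cref{eq:seen} into \cref{eq:master} proves the theorem.
\end{proof}

\begin{proof}[Proof of \cref{cor:safe}]
In case (a), $V_w=[0,1]^m$ and \cref{thm:visible} applies to every feasible point.

In case (b), let $(y^*,x^*)$ be optimal and put $y^\varepsilon=(1-\varepsilon)\bar y+\varepsilon y^*$ for $0<\varepsilon<1$. Choose $x_{i0}^\varepsilon\in[0,1]$ with
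\[
y_i^\varepsilon x_{i0}^\varepsilon=(1-\varepsilon)\bar y_i\bar x_{i0}+\varepsilon y_i^*x_{i0}^* .
\]
For $j\ge1$, set $x_{ij}^\varepsilon=1$ if $\bar y_i>0$ and $x_{ij}^\varepsilon=1/2$ otherwise. The constraints on $g_0$, $g_\uparrow$ and $g_\downarrow$ hold because they are affine in $y_i$ and $y_ix_{i0}$. The supply at level $j\ge1$ is at least $(1-\varepsilon)R_\uparrow$, which exceeds $D_j$ for small $\varepsilon$. Each unit with $\bar y_i=0$ has $H(x_i^\varepsilon)\le1\le w$. Since $\gamma=0$, the convex function $f_i$ depends only on $x_{i0}$. So \cref{thm:visible} gives
\[
\Phi(\bar y,\bar x)\le\Phi(y^\varepsilon,x^\varepsilon)\le(1-\varepsilon)\Phi(\bar y,\bar x)+\varepsilon\Phi(y^*,x^*),
\]
and hence $\Phi(\bar y,\bar x)\le\Phi(y^*,x^*)$.
\end{proof}

\begin{proof}[Proof of \cref{cor:loss}]
The coefficient of $y_i$ is nonnegative in every constraint function except $g_\downarrow$, and $\lambda_\downarrow=\mu/g_\downarrow\to0$. So $r_i\le C_i+o(1)$ on the cube.

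Let $\bar y_i=0$. The point $z=\theta x_i^*+(1-\theta)(\mathbf 1-x_i^*)$ lies in $[1-\theta,\theta]^m\subseteq V_w$. By \cref{eq:seen} and convexity,
\[
-o(1)\le r_i(z)\le\theta\,r_i(x_i^*)+(1-\theta)C_i+o(1).
\]
Thus $-r_i(x_i^*)\le\chi C_i+o(1)$, and \cref{eq:master} gives the claim.
\end{proof}

\section{Trapped paths}
\label{sec:B}

Write $\psi(z)=\psi(0)-d\cdot z$, where $d_j=\gamma_j(1-p)(\ell_j-b)$. At a $(w,B)$-central point, let $\lambda_k$ be $\mu/g_k$ times the weight of constraint $k$, and define $r_i$ as in Appendix~\ref{sec:A}. We first show that every such point of a test system has nearly the nominal prices.

\begin{lemma}\label{lem:prices}
Put $\eta\doteq(m^2+2)B/M$. At every point of a test system that is $(w,B)$-central at $\mu$, and for all $i\in\G_d$, $j$ and $z\in[0,1]^m$,
\[
|r_i(z)-\psi(z)|\le\eta\mu,\qquad|\partial_jr_i(z)+d_j|\le\eta\mu .
\]
Moreover, $|\lambda_j-\gamma_j\ell_j|\le mB\mu/M$ and $\lambda_\uparrow,\lambda_\downarrow\le B\mu/M$.
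\end{lemma}
\begin{proof}
The bounds on $\lambda_\uparrow$ and $\lambda_\downarrow$ follow from \cref{eq:slack} and $n\ge M^2$.

Fix a level $j$ and let $e=|\lambda_j-\gamma_j\ell_j|$. A must-run unit of group $k$ with output $P$ at this level satisfies
\[
\lambda_j-\gamma_j\ell_k=\frac{\mu w^+}{4M^2-P}-\frac{\mu w^-}{P}
\]
for some weights $w^\pm\in[1,B]$. There are $mN$ must-run units in total.

Suppose $\lambda_j>\gamma_j\ell_j$. Every must-run unit with $\ell_k\le\ell_j$ is then within $B\mu/e$ of its capacity. These units have total capacity at least $D_j+2n$. Hence
\[
2n-mNB\mu/e\le g_j\le B\mu/\lambda_j\le B\mu/e,
\]
which gives $e\le mB\mu/M^2$.

Suppose $\lambda_j<\gamma_j\ell_j$. Every must-run unit with $\ell_k\ge\ell_j$ then produces at most $B\mu/e$. The cheaper groups and the discretionary units together supply at most $D_j-n/M$. Hence $0<g_j\le mNB\mu/e-n/M$, which gives $e\le mB\mu/M$.

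Finally, $r_i$ equals $\psi$ when $\lambda_j=\gamma_j\ell_j$ and $\lambda_\uparrow=\lambda_\downarrow=0$. Each multiplier enters $r_i$ and $\partial_jr_i$ with a coefficient of absolute value at most $1$. Summing the errors proves the first two bounds.
\end{proof}

\begin{proof}[Proof of \cref{thm:trap}(a)]
Let $z\in V_w$ have $\psi(z)<0$. Suppose a barrier limit has $n_0$ units with $\bar y_i=0$. By \cref{eq:decouple}, it costs at least $\Poff-(n-n_0)\Delta$. Commit these $n_0$ units at $z$ and the other units at a minimizer of $\psi$. \cref{thm:visible} shows that the limit costs at most $\Poff-(n-n_0)\Delta+n_0\psi(z)$. So $n_0=0$ and the cost is $\OPT$.
\end{proof}

\begin{proof}[Proof of \cref{thm:trap}(b)]
We find a value $\tau_1$ that $y_i/\mu$ cannot take at any center. We then show that the centers below it form one smooth curve.

\emph{Step 1: choice of $\tau_1$.}
For $\tau\ge0$ define $\hat x(\tau)\in(0,1)^m$ by $\phi'(\hat x_j(\tau))=\tau d_j$. Let $\hat z(\tau)$ consist of the corresponding equality points in \cref{lem:tangent}. That lemma gives
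\begin{equation}\label{eq:identity}
\tau\psi(\hat x(\tau))=\tau\psi(\hat z(\tau))+H(\hat z(\tau)),\qquad
H(\hat z(\tau))=\sum_j\kappa(\tau d_j).
\end{equation}
As $\tau\to\infty$, $\hat z(\tau)$ tends to a minimizer of $\psi$ on the cube. So for large $\tau$ we have $\psi(\hat z(\tau))<0$, and therefore $H(\hat z(\tau))>w$. Since $H(\hat z(0))=0$, there is a first $\bar\tau>0$ with $H(\hat z(\bar\tau))=w$. Then $\hat z(\bar\tau)\in V_w$, and \cref{eq:identity} gives $\bar\tau\psi(\hat x(\bar\tau))>w$. By continuity we can choose $\tau_1$ slightly below $\bar\tau$, and then $\varepsilon>0$, such that
\begin{equation}\label{eq:tau}
\tau_1\psi(\hat x(\tau_1))>w+\varepsilon\big(1+\tau_1\|d\|_1\big),\qquad
\sum_j\kappa\big(\tau_1|d_j|+\varepsilon\big)<w .
\end{equation}
Choose $M_0$ so that $\eta<\varepsilon$ in \cref{lem:prices}, with $B=1$, for all $M\ge M_0$.

\emph{Step 2: no center has $y_i/\mu=\tau_1$.}
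Consider any center and any $i\in\G_d$, and put $\tau=y_i/\mu$. Since $\tau\mu<1$, \cref{eq:Sx,eq:Sy} and \cref{lem:prices} give
\begin{equation}\label{eq:approx}
|\phi'(x_{ij})-\tau d_j|<\varepsilon,\qquad\tau\psi(x_i)<w+\varepsilon .
\end{equation}
Suppose $\tau=\tau_1$. Because $\phi''\ge1$, we get $|x_{ij}-\hat x_j(\tau_1)|<\varepsilon$. The first inequality in \cref{eq:tau} then gives $\tau_1\psi(x_i)>w+\varepsilon$, contradicting \cref{eq:approx}.

\emph{Step 3: convexity below $\tau_1$.}
Call a center \emph{low} if $y_i<\tau_1\mu$ for all $i\in\G_d$. Let $X$ be the open box of points $z$ with $|\phi'(z_j)|<\tau_1|d_j|+\varepsilon$ for all $j$. Let $\Omega$ be the set of strictly feasible points with $x_i\in X$ for all $i\in\G_d$. By \cref{eq:approx}, every low center lies in $\Omega$.

Change variables to $v_{ij}=y_ix_{ij}$. The objective and the constraint functions become affine, and $\Omega$ becomes convex. All terms of $\mathcal B_\mu/\mu$ are then convex, except possibly the terms
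\[
-w\log y_i+\sum_j\phi(v_{ij}/y_i),\qquad i\in\G_d .
\]
Along a straight line in $(y_i,v_i)$, put $\sigma=\dot y_i/y_i$ and $\xi_j=\dot x_{ij}$. Then $\ddot x_{ij}=-2\sigma\xi_j$. Writing $\phi_j'$ and $\phi_j''$ for the derivatives at $x_{ij}$, the second derivative of this term is
\begin{multline*}
w\sigma^2+\sum_j\big(\phi_j''\xi_j^2-2\sigma\phi_j'\xi_j\big)\\
=\sigma^2\Big(w-\sum_j\kappa(\phi_j')\Big)+\sum_j\phi_j''\Big(\xi_j-\frac{\sigma\phi_j'}{\phi_j''}\Big)^2 .
\end{multline*}
The function $\kappa(t)$ increases with $|t|$. By \cref{eq:tau}, the form is positive definite when $x_i\in X$. The terms $\phi(x_{ij})$ have positive second derivative in the must-run variables. So $\mathcal B_\mu$ has a positive definite Hessian throughout $\Omega$ in the new variables, and there is at most one low center for each $\mu$. At a stationary point, positive definiteness carries over to the original variables.

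\emph{Step 4: the path exists.}
Let $I$ be the set of $\mu>0$ that have a low center. The strictly feasible set is nonempty and bounded, and $\mathcal B_\mu\to\infty$ at its boundary. So a center always exists. For $\mu\ge1/\tau_1$ every center is low. Such $\mu$ therefore belong to $I$ and have exactly one center.

The set $I$ is open, by Step~3 and the implicit function theorem. To see that it is closed in $(0,\infty)$, take low centers with parameters tending to some $\mu>0$. Their multipliers are bounded by \cref{lem:prices}, so the slacks $g_k$ stay away from $0$. The functions $r_i$ and their gradients are bounded too, so \cref{eq:Sx,eq:Sy} keep every $x_{ij}$ and every discretionary $y_i$ away from $0$ and $1$. A subsequence thus converges to a center at $\mu$ with $y_i\le\tau_1\mu$ for all $i\in\G_d$. By Step~2 this center is low.

Hence $I=(0,\infty)$. Uniqueness and the implicit function theorem show that the low centers form a smooth curve. This is the central path.

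\emph{Step 5: the limit and its rounding.}
Let $(\bar y,\bar x)$ be a limit point of the path as $\mu\to0$. It has $\bar y_i=0$ on $\G_d$, so it costs at least $\Poff$. It costs at most $\Poff$ by \cref{thm:visible}. So its cost is $\Poff=\OPT+n\Delta$.

Along the path, \cref{eq:Sy} gives $r_i(x_i)\ge w/\tau_1-\mu/(1-y_i)$. By \cref{lem:prices}, $\psi(\bar x_i)\ge w/\tau_1>0$. By \cref{eq:decouple}, any $y$ that is feasible with $\bar x$ fixed costs at least $\Poff+\sum_{i\in\G_d}y_i\psi(\bar x_i)$. So $\bar y$ is the only solution of the LP step, and RRUC commits no discretionary unit.
\end{proof}

The trap does not depend on the units being identical. Changing each discretionary unit's $a_i\ge0$, $b_i$, $c_i$ and $K_i$ by at most $\delta$ changes $r_i$ and its gradient by $O(\delta)$ and keeps the objective convex in $(y,v)$. We used \cref{eq:approx} only for $\tau\le\tau_1$, where this adds an error $O(\tau_1\delta)$. Steps~2--4 therefore hold for all sufficiently small $\delta$, independently of $N$.

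\begin{proof}[Proof of \cref{cor:sharp}]
(a) Every affine function on the cube occurs as $\psi$. To see this, take $p=0$, $b$ large and $\ell_j=b+d_j/\gamma_j$, and adjust the constant with $c$ and $K$. Given $z\notin V_w$, strict separation provides $\psi$ that is positive on $V_w$ and negative at $z$. By \cref{thm:trap}(b) there is a barrier limit of cost $\Poff$. Committing every unit at $z$ costs $\Poff+n\psi(z)<\Poff$.

For the other parts, note that Jensen's inequality gives $1-\theta\le\frac1m\sum_jz_j\le\theta$ on $V_w$.

(b) Take $p=b=K=0$, all $\ell_j=1$, and $\theta<c<1$. Then $\psi(z)=mc-\sum_jz_j$ is positive on $V_w$. We have $\Delta=m(1-c)$, $C_i=mc$ and $\OPT=m(c+1/M)n$. By \cref{thm:trap}(b), for large $M$ the loss is
\begin{equation}\label{eq:ratio}
n\Delta=\frac{1-c}{c}\sum_{i\in\G_d}C_i=\frac{1-c}{c+1/M}\OPT .
\end{equation}
Both factors exceed $\chi'$ when $c$ is close to $\theta$ and $M$ is large. The minimum generation constraint is slack by \cref{eq:slack}.

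(c) Take $p=c=0$, $b=1$, all prices equal to some $\ell\in(0,1)$, and $K=m(1-\ell)(1-\theta)/2$. Then $\psi(z)=-K+(1-\ell)\sum_jz_j\ge K$ on $V_w$. We have $\Delta=K$ and $\OPT=m\ell(1+1/M)n$. For large $M$ the relative loss is at least $(1-\ell)(1-\theta)/(4\ell)$, which is unbounded as $\ell\to0$.
\end{proof}

\begin{proof}[Proof of \cref{thm:robust}]
Put $\delta=(m-w)/3$, and choose $\tau_1\ge1$ with
\[
\frac{m\tau_1}{\tau_1+2B+1}>m-\delta .
\]
Use the test system with $p=b=K=0$, all $\ell_j=1$, and $c=1-\delta/(m\Lambda\tau_1)$. Take $M$ so large that $\eta\le\min(\delta,1)$.

We claim that no $(w,B)$-central point has $\tau\doteq y_i/\mu\in[\tau_1,\Lambda\tau_1]$ for some $i\in\G_d$. Suppose one does. Stationarity in $x_{ij}$ and \cref{lem:prices} give
\[
\frac1{1-x_{ij}}-\frac B{x_{ij}}\le-\tau\,\partial_jr_i(x_i)\le\tau+1 .
\]
If $x_{ij}\ge1/2$, this implies $1-x_{ij}\ge1/(\tau+2B+1)$. If $x_{ij}<1/2$, the same bound holds directly. Therefore
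\[
\tau\psi(x_i)=\tau\sum_j(1-x_{ij})-\tau m(1-c)\ge\frac{m\tau}{\tau+2B+1}-\delta>w+\delta .
\]
But stationarity in $y_i$ gives $\tau r_i(x_i)\le w$, so $\tau\psi(x_i)\le w+\eta\le w+\delta$. This proves the claim.

Initially $y_i^0/\mu_0<1\le\tau_1$. If $y_i^k/\mu_k<\tau_1$, then $y_i^{k+1}/\mu_{k+1}<\Lambda\tau_1$, and the claim improves this to $y_i^{k+1}/\mu_{k+1}<\tau_1$. So $y_i^k\to0$, and every limit point costs at least $\Poff=\OPT+n\Delta$. As in \cref{eq:ratio}, $n\Delta/\OPT=(1-c)/(c+1/M)\ge(1-c)/2$. The theorem follows with $\varepsilon_0=\delta/(2m\tau_1)$.
\end{proof}

It remains to justify the statement about other barriers. We use two standard properties of a $\nu$-self-concordant barrier $F$~\cite[Chapter~2]{nn}. First, the ellipsoid $\{z:(z-x)^\top\nabla^2F(x)(z-x)<1\}$ lies in the domain. Second, $\nabla F(x)\cdot(z-x)\le\nu$ for all $x$ and $z$ in the domain.

\begin{lemma}\label{lem:sc}
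Let $F$ be a $\nu$-self-concordant barrier for $[0,1]^m$. For every interior point $x$ and every $j$, there are $w^\pm\in[1,2\nu+2]$ with
\[
\partial_jF(x)=\frac{w^+}{1-x_j}-\frac{w^-}{x_j}.
\]
\end{lemma}
\begin{proof}
Put $B=2\nu+2$, and let $f(t)$, $0<t<1$, be the restriction of $F$ to the line through $x$ in coordinate $j$. The two properties give $f''(t)\ge(1-t)^{-2}$ and $f'(t)\ge-\nu/t$.

For $t\ge1/2$, integrating from $1/2$ gives $f'(t)\ge1/(1-t)-2-2\nu$. For $t<1/2$ we have $f'(t)\ge-\nu/t\ge1/(1-t)-(\nu+1)/t$. In both cases $f'(t)\ge1/(1-t)-B/t$. By symmetry, $f'(t)\le B/(1-t)-1/t$. The expression $w^+/(1-t)-w^-/t$ takes every value between these bounds as $w^\pm$ range over $[1,B]$.
\end{proof}

\end{appendices}

\end{document}
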